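# Minimax Rates for Offline Equilibrium Learning with Linear Function Approximation: Nearly Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline learning in Markov games (MGs) seeks an approximate equilibrium from logged trajectories. In two-player zero-sum linear MGs, $K$ trajectories yield an equilibrium gap of order $C/\sqrt K$, where $C$ measures how well the data cover the unilateral deviations from one equilibrium. The smallest eigenvalue $\kappa$ of the data covariance affects at most the burn-in. We prove that this guarantee does not extend to any neighborhood of the zero-sum games, even for history-dependent policies. Suppose that the two rewards sum to a constant up to an error $\zeta$, and that the players share a $B$-sided coin, where $B=1$ gives Nash equilibrium. For fixed dimension and horizon, the minimax gap is, up to logarithmic factors,
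$$\frac{C}{\sqrt K}+\min\Big\{\zeta\Big(\frac{C^2}{BK}\Big)^{1/3},\ \frac1{\sqrt{K\kappa}}\Big\}.$$
Thus the zero-sum rate holds for small samples and fails for large ones. The lower bound needs only five features and two steps. The matching algorithm uses a set-valued form of the reference-advantage decomposition.

## 1 Introduction

Offline reinforcement learning (RL) must work with whatever the behavior policy happened to explore. Pessimism makes this possible under partial coverage (Jin et al., 2021). In two-player zero-sum MGs, it suffices to cover the unilateral deviations from one equilibrium (Cui and Du, 2022a; Zhong et al., 2022).

Xiong et al. (2023) made this guarantee nearly minimax optimal under linear function approximation. Their bound does not depend on the number of states, and the uniform coverage constant $\kappa$ enters only through a threshold on $K$. Their analysis compares the estimated value with a deterministic reference function, the Nash value $V^*$. This reference is well defined because all equilibria of a zero-sum game have the same value. An arbitrarily small perturbation of the rewards, such as a transaction fee, can destroy that property. We therefore ask:

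> *Does the zero-sum guarantee survive when the game is only nearly zero-sum? If not, what replaces it?*

We show that it does not survive, and we determine the correct rate. Our contributions are as follows.

- **A lower bound for history-dependent policies.** For every $\zeta>0$, unilateral coverage alone cannot guarantee a Nash gap below order $\zeta K^{-1/3}$. Under uniform coverage, the gap is eventually of order $1/\sqrt{K\kappa}$, with a constant independent of $\zeta$ (Section 4).
- **A matching algorithm.** Its guarantee involves neither the number of states nor the size of a policy class. At $\zeta=0$ it recovers the rate in Theorem 7 of Xiong et al. (2023) (Section 5).
- **The value of public randomness.** Both bounds hold for a shared $B$-sided coin. They determine how much public randomness restores the zero-sum rate (Section 6).

### 1.1 Related Work

**Offline zero-sum MGs.** Zhong et al. (2022) introduced pessimistic minimax value iteration (PMVI) for linear MGs. Xiong et al. (2023) improved its dependence on the dimension and horizon and proved a matching lower bound. These bounds all scale as $K^{-1/2}$.

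**Offline general-sum MGs.** Cui and Du (2022b) and Zhang, Bai and Jiang (2023) minimize an upper confidence bound on the equilibrium gap, and we use the same principle. Their $K^{-1/2}$ rates carry the number of states or the log-size of a policy class. Our lower bound shows that some such factor is unavoidable at that rate. Other works study preference feedback (Zhang et al., 2024; Nika et al., 2026) and KL regularization (Chen and Zhang, 2026). We know of no published result that determines the state-free rate.

**Tools from game theory.** Describing policies through promised continuation values is due to Abreu, Pearce and Stacchetti (1990). Convexifying those values by public randomization is also classical (Nowak and Raghavan, 1992). Our rounding step is the Shapley–Folkman argument (Starr, 1969).

## 2 Offline Nearly Zero-Sum Linear Markov Games

**Notations.** We write $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$ and $H_h=H-h+1$. The subscript in $\{\cdot\}_{[0,H]}$ denotes clipping. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

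**Markov game.** A game has a finite but arbitrarily large state space $\mathcal S$, finite action sets $\mathcal A_1,\mathcal A_2$, a horizon $H$ and an initial state $x_1$. We abbreviate a state and joint action $(x,a,b)$ by $o$. Player $i$ receives a deterministic reward $r_{h,i}(o)\in[0,1]$.

**Definition 1 (Nearly zero-sum linear MG).** The game is *linear* with known features $\phi(o)\in\mathbb R^d$, $\|\phi(o)\|\le1$, if
$$\mathbb P_h(x'\mid o)=\langle\phi(o),\mu_h(x')\rangle,\qquad r_{h,i}(o)=\langle\phi(o),\theta_{h,i}\rangle,$$
where $\|\theta_{h,i}\|\le\sqrt d$ and $\|\sum_xg(x)\mu_h(x)\|\le\sqrt d\,\|g\|_\infty$ for all $g$. It is *$\zeta$-zero-sum* if $|r_{h,1}+r_{h,2}-1|\le\zeta$ everywhere.

The case $\zeta=0$ is the zero-sum model, and $\zeta=1$ includes all two-player linear MGs.

**Policies and gap.** After each transition, a uniform $z\in[B]$ is announced. Under a policy in $\Pi_B$, the players randomize independently given the whole history of states, actions and coins. Let $V_i^\pi$ be the value of player $i$, and let $V_i^{\dagger,\pi}$ be the value of that player's best response. Define
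$$\mathrm{Gap}(\pi)=\max_{i\in\{1,2\}}\big(V_i^{\dagger,\pi}-V_i^\pi\big).$$
For $B=1$ this is the Nash gap. For $\zeta=0$ it is within a factor of two of the duality gap.

**Offline data.** The learner receives $K$ independent trajectories from a behavior policy over joint actions. Let $\bar\Lambda_h=\mathbb E[\phi(o_h)\phi(o_h)^\top]$ under that policy. We keep the coverage assumption of Xiong et al. (2023).

**Assumption 1.** $\lambda_{\min}(\bar\Lambda_h)\ge\kappa>0$ for all $h$.

A *Markov perfect equilibrium* $\pi^*$ is a pair of Markov policies, using no coin, that is an equilibrium from every step and state. Its unilateral coverage is
$$C(\pi^*)=\max_i\max_{\pi_i}\sum_{h=1}^H\mathbb E_{\pi_i,\pi^*_{-i}}\|\phi(o_h)\|_{\bar\Lambda_h^{-1}}.$$
Let $\mathfrak G(\zeta,\kappa,C)$ contain all $\zeta$-zero-sum instances with horizon $H$ and dimension at most $d$ that satisfy Assumption 1 and have $C(\pi^*)\le C$ for some $\pi^*$. Throughout, we write
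$$u=C/\sqrt K .$$

## 3 Preliminaries and Technical Challenges

**Reference-advantage decomposition.** Let $\widehat{\mathbb P}_h$ be the ridge estimate of $\mathbb P_h$. Xiong et al. (2023) split the regression error as
$$(\widehat{\mathbb P}_h-\mathbb P_h)\widehat V_{h+1}=(\widehat{\mathbb P}_h-\mathbb P_h)V^*_{h+1}+(\widehat{\mathbb P}_h-\mathbb P_h)(\widehat V_{h+1}-V^*_{h+1}).$$
Under Assumption 1, the advantage $\widehat V_{h+1}-V^*_{h+1}$ tends to zero, so the second term is negligible after a burn-in. This gives the gap $\tilde O(\sqrt dHu)$ in their Theorem 7. Their Theorem 5 refines it by variance weighting.

**Equilibrium selection.** When $\zeta>0$, a state can have several equilibrium values that differ by order $\zeta H$. The covered equilibrium selects one of them at each state, and the features do not reveal which. Its earlier actions may be best responses only because of this selection. The advantage therefore need not vanish, and the learner must find a selection with the right conditional mean. A small class of selections is easy to evaluate but produces only a coarse set of means. A large class overfits. The exponent $1/3$ comes from this conflict.

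## 4 A Lower Bound Near Zero-Sum Games

**Theorem 1 (Lower bound).** There is a universal $c>0$ with the following property. Let $d\ge5$, $H\ge2$, $B\ge1$, $\zeta\in[0,1]$, $C\ge8H$, $0<\kappa\le C^{-2}$ and $K\ge C^2$. For every algorithm with output $\widehat\pi\in\Pi_B$, there is an instance in $\mathfrak G(\zeta,\kappa,C)$ on which, with probability at least $1/15$,
$$\mathrm{Gap}(\widehat\pi)\ge cH\Big(u+\min\Big\{\zeta\Big(\frac{u^2}{B}\Big)^{1/3},\frac1{\sqrt{K\kappa}}\Big\}\Big).$$
This holds even if the algorithm knows the rewards and the behavior policy. Each player has at most three actions, and the number of states is bounded independently of $K$.

The proof is in Appendix A.

**The hard instance.** A random item is drawn from $2m$ items, and the players can coordinate to award a small prize to either of them. Beforehand, either player may object, which replaces the division by a lottery with fixed odds. If both object, they reach a poorly covered part of the game. The covered equilibrium avoids objections by dividing the items in exactly the odds of the lottery.

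The items have nearly equal probabilities. Counting items and coin outcomes can therefore match the odds only to accuracy about $1/(mB)$. To do better, the learner must know which items are slightly more likely, and the data cannot reveal this at scales below $u\sqrt m$. Balancing the two scales gives $(u^2/B)^{1/3}$.

**Compared to Xiong et al. (2023).** Take $H=2$, $C=16$, $B=1$ and any fixed $\zeta>0$. All truncated variances then equal one, so the bounds in their Theorems 5 and 7, evaluated at $\pi^*$, are $\tilde O(K^{-1/2})$. For every $K\ge\zeta^{-6}\kappa^{-3}$, Theorem 1 gives a gap of order $(K\kappa)^{-1/2}$. Since $\kappa$ can be arbitrarily small, no algorithm extends those theorems to $\zeta>0$ with a burn-in polynomial in $1/\kappa$.

## 5 Reference-Advantage Decomposition with Set-Valued Advantages

We now give a matching algorithm, assuming that $\zeta$ is known, $K\ge2$ and $B\le K$.

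**Profiles.** The *profile* of a policy from step $h$ onward is the vector
$$J=(V_1^\dagger,\ V_2^\dagger,\ H_h-V_1,\ H_h-V_2).$$
For $v\in\mathbb R^4$, let $\mathrm{gap}(v)=\max_{i\le2}(v_i+v_{i+2})-H$. If the initial profile is at most $v$, then the policy has gap at most $\mathrm{gap}(v)$.

Let $\mathbf r_h=(r_{h,1},r_{h,2},1-r_{h,1},1-r_{h,2})$. All four coordinates are linear in $\phi$, because $\langle\phi,\sum_x\mu_h(x)\rangle=1$. For a product distribution $\sigma=\sigma_1\times\sigma_2$ and a map $Q:\mathcal A_1\times\mathcal A_2\to\mathbb R^4$, define
$$\Psi_\sigma(Q)=\Big(\max_a\mathbb E_{b\sim\sigma_2}Q_1,\ \max_b\mathbb E_{a\sim\sigma_1}Q_2,\ \mathbb E_\sigma Q_3,\ \mathbb E_\sigma Q_4\Big).$$
This map is monotone and subadditive, and it commutes with adding constants. If a policy plays $\sigma$ now and continues with profile $J'$, its profile is $\Psi_\sigma(\mathbf r_h+\mathbb E[J'\mid o])$.

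**Regression.** Split the data into two sets $\mathcal D,\mathcal D'$ of $n=\lfloor K/2\rfloor$ trajectories each. Set $\iota=\log(8dHK/\delta)$ and $\lambda=\lceil10\iota\rceil$. Let $\Lambda_h=\lambda I+\sum_{\tau\in\mathcal D}\phi_h^\tau(\phi_h^\tau)^\top$, and define $\Lambda_h'$ from $\mathcal D'$ in the same way. Bonuses use $\psi_h(o)=\|\phi(o)\|_{(\Lambda_h')^{-1}}$, which is independent of $\mathcal D$. For $f:\mathcal S\to\mathbb R^4$, let
$$\mathcal T_hf=\mathbf r_h+\mathbb P_hf,\qquad \widehat{\mathcal T}_hf(o)=\sum_{\tau\in\mathcal D}\phi(o)^\top\Lambda_h^{-1}\phi_h^\tau\,\big(\mathbf r_h^\tau+f(x_{h+1}^\tau)\big).$$
Let $\mathcal N$ be an $(n+\lambda)^{-1/2}$-net of the ball of radius $16H\sqrt{dK}$ in $\mathbb R^d$, with $\log|\mathcal N|=O(d\iota)$. Rounding a vector $w$ in this ball to $\mathcal N$ changes $\phi^\top w$ by at most $\psi_h$.

**Reference function.** We run PMVI on each player's reward. Set $R_{H+1}=0$ and $\beta_0=c_0H\sqrt{d\iota}$, for a large universal constant $c_0$. For $i=1,2$, round the coefficient vector of $(\widehat{\mathcal T}_hR_{h+1})_i$ to $w^0_{h,i}\in\mathcal N$, and let
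$$R_{h,i}(x)=\min_{\sigma_{-i}}\max_{\sigma_i}\mathbb E_\sigma\{\phi^\top w^0_{h,i}+\beta_0\psi_h\}_{[0,H]}.$$
Complete the vector with $R_{h,3}=R_{h,2}+\zeta H$ and $R_{h,4}=R_{h,1}+\zeta H$. The two minimizers form a Markov policy $\pi^0$.

**Advantage menus.** Fix an integer $N$, and set
$$Y=12\zeta H,\qquad\gamma=\frac{Y}{NB},\qquad\beta=\beta_0+c_0Y\sqrt{(d+N)\iota}.$$
Let $\mathcal Y=\gamma\mathbb Z^4\cap[-Y,Y]^4$. For $w\in\mathcal N^4$, put $Q_h^w=\phi^\top w+(2\beta\psi_h+10\gamma)\mathbf 1$ and define the *menu*
$$M_h^w(x)=\{0\}\cup\big\{y\in\mathcal Y:\ \Psi_\sigma(Q_h^w(x,\cdot))\le R_h(x)+y\text{ for some product }\sigma\big\}.\tag{1}$$
The menu at step $H+1$ is $\{0\}$.

**A small class of selections.** A menu $M$ has two kinds of *rules*.

- For $y\in\mathcal Y$, the *constant rule* selects $y$ if $y\in M(x)$, and selects $0$ otherwise.
- For a probability vector $\nu\in\mathbb R^4$ with entries in $\frac1{4NB}\mathbb Z$, the *greedy rule* selects the lexicographically first minimizer of $\langle\nu,y\rangle$ over $M(x)$.

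Fix any order on $\mathcal S$. A map $f:\mathcal S\times[B]\to\mathcal Y$ belongs to $\mathcal F(M)$ if it is built as follows. Cut $\mathcal S$ into at most $2N$ intervals. For each of them, cut $[B]$ into at most five intervals. On each resulting cell, use one rule. We write $\bar f(x)$ for the average of $f(x,z)$ over $z$.

A sequence $(w_1,\dots,w_H)$ is *admissible* if, for every $h$ and $o$, some $f_{h,o}\in\mathcal F(M_{h+1}^{w_{h+1}})$ satisfies
$$\widehat{\mathcal T}_h(R_{h+1}+\bar f_{h,o})(o)\le\phi(o)^\top w_h+(\beta\psi_h(o)+10\gamma)\mathbf 1.\tag{2}$$

> **Algorithm 1 (LinPMVI-SEL)**
>
> 1. Compute the reference function $R$ and the policy $\pi^0$.
> 2. Minimize $\mathrm{gap}(R_1(x_1)+y)$ over $N\le22HK$, admissible sequences, and promises $y\in M_1^{w_1}(x_1)$. The promise $y=0$ is always allowed.
> 3. Output the following policy. If the current promise is $y=0$, follow $\pi^0$ until the end. Otherwise, play a $\sigma$ that witnesses $y\in M_h^{w_h}(x)$ in (1). After observing $o$, $x'$ and $z$, set $y\leftarrow f_{h,o}(x',z)$.

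**Theorem 2 (LinPMVI-SEL).** On every instance in $\mathfrak G(\zeta,\kappa,C)$, with probability at least $1-\delta$, Algorithm 1 returns $\widehat\pi\in\Pi_B$ with
$$\mathrm{Gap}(\widehat\pi)\le\tilde O\Big(\sqrt dHu+\zeta H^{4/3}\Big(\frac{u^2}B\Big)^{1/3}\Big).$$
The algorithm uses neither $C$ nor $\kappa$.

The remaining regime is handled by Nash value iteration (Kearns, Mansour and Singh, 2000) without pessimism. The following bound is standard.

**Proposition 1.** Under Assumption 1, least-squares Nash value iteration with data splitting has gap $\tilde O(\sqrt{dH^5/(K\kappa)})$ with probability at least $1-\delta$.

Both proofs are in Appendix C. Taking $\delta=1/K$ and combining them with Theorem 1 gives the minimax rate.

**Corollary 1 (Minimax rate).** Fix $d\ge5$ and $H\ge2$. Under the conditions of Theorem 1, and for $B\le K$,
$$\inf_{\widehat\pi\in\Pi_B}\ \sup_{\mathfrak G(\zeta,\kappa,C)}\mathbb E\,\mathrm{Gap}(\widehat\pi)=\tilde\Theta\Big(\frac C{\sqrt K}+\min\Big\{\zeta\Big(\frac{C^2}{BK}\Big)^{1/3},\frac1{\sqrt{K\kappa}}\Big\}\Big).$$

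**Interpretation of the result.** For Nash equilibria ($B=1$), there are three regimes.

| Sample size | Minimax gap | Behavior |
|---|---|---|
| $K\le C^2\zeta^{-6}$ | $C/\sqrt K$ | The zero-sum rate holds. |
| $C^2\zeta^{-6}\le K\le C^{-4}\zeta^{-6}\kappa^{-3}$ | $\zeta(C^2/K)^{1/3}$ | Equilibrium selection dominates. |
| $K\ge C^{-4}\zeta^{-6}\kappa^{-3}$ | $1/\sqrt{K\kappa}$ | Unilateral coverage gives no benefit. |

The first threshold acts in the opposite direction to a burn-in, since the zero-sum rate is lost once $K$ exceeds it. Simply treating the game as zero-sum gives the bound $u+\zeta$, which keeps that rate only up to $K=C^2\zeta^{-2}$.

## 6 Extensions

### 6.1 The Amount of Public Randomness

Without a lower bound on $\kappa$, Corollary 1 shows that a small gap $\varepsilon$ requires, and is attained with,
$$K=\tilde\Theta\Big(\frac{C^2}{\varepsilon^2}+\frac{C^2\zeta^3}{B\varepsilon^3}\Big)$$
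trajectories, for fixed $d$ and $H$. Up to logarithmic factors, a coin with $\max\{1,\zeta^3/\varepsilon\}$ sides is therefore necessary and sufficient for the zero-sum sample complexity.

### 6.2 Three-Player Zero-Sum Markov Games

In our hard instances, $r_{h,1}+r_{h,2}\in[1,3/2]$. Add a third player with one action and reward $3/2-r_{h,1}-r_{h,2}$. The game remains linear, all gaps are unchanged, and the rewards now have a constant sum. Hence the bound of Theorem 1 with $\zeta=1$ also holds for three-player zero-sum games.

## 7 Conclusion

The $K^{-1/2}$ guarantee under unilateral coverage fails in every neighborhood of the two-player zero-sum linear MGs. We determined the rate that replaces it as a function of $K$, $C$, $\kappa$, $\zeta$ and $B$, up to logarithmic factors. Some questions remain open. The horizon dependence of the cube-root term lies between $H$ and $H^{4/3}$, and we have not optimized $d$ and $H$ in Proposition 1. Algorithm 1 is also not computationally efficient.

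## References

- Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- Chen, C. and Zhang, Y. (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.
- Cui, Q. and Du, S. S. (2022a). When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.
- Cui, Q. and Du, S. S. (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- Kearns, M., Mansour, Y. and Singh, S. (2000). Fast planning in stochastic games. *UAI*.
- Nika, A., Mandal, D., Kamalaruban, P., Singla, A. and Radanović, G. (2026). Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.
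- Nowak, A. S. and Raghavan, T. E. S. (1992). Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*.
- Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L. and Zhang, T. (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: single-agent MDP and Markov game. *ICLR*. arXiv:2205.15512.
- Zhang, N., Wang, X., Cui, Q., Zhou, R., Kakade, S. M. and Du, S. S. (2024). Preference-based multi-agent reinforcement learning: data coverage and algorithmic techniques. arXiv:2409.00717.
- Zhang, Y., Bai, Y. and Jiang, N. (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
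- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z. and Yang, Z. (2022). Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.

## A Proof of the Lower Bound

Set
$$\eta=\min\{\zeta(u^2/B)^{1/3},(K\kappa)^{-1/2}\},\qquad\rho=4/C^2.$$
Then $\kappa\le\rho\le1/64$ and $K\rho=4/u^2$. It suffices to prove a bound of order $H\eta$ when $\eta\ge u$ (Steps 1–5) and a bound of order $Hu$ in all cases (Step 6). We use the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+t}2)\,\big\|\,\mathrm{Ber}(\tfrac{1-t}2)\big)=t\log\tfrac{1+t}{1-t}\le3t^2\qquad(0\le t\le1/4).\tag{3}$$

**Step 1: Construction.** Assume $\eta\ge u$, so that $\zeta>0$. Let
$$\epsilon=\frac\eta{16\zeta},\qquad m=\Big\lceil\frac{\eta^2}{\zeta^2u^2}\Big\rceil\le\frac{2\eta^2}{\zeta^2u^2}\le\frac2{\zeta^2\kappa C^2}.$$
The definition of $\eta$ gives
$$mB\epsilon\le\tfrac18,\qquad \epsilon^2\le\frac{mu^2}{256},\qquad K\kappa\zeta^2\epsilon^2\le\tfrac1{256}.\tag{4}$$

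The instances are indexed by $v\in\{\pm1\}^m$ and $s\in\{\pm1\}$. The states are $x_1$, the items $(j,\xi)\in[m]\times\{\pm1\}$, and five terminal states $t_1,\dots,t_5$. The action sets are $\mathcal A_1=\{0,+1,-1\}$ and $\mathcal A_2=\{0,1\}$. A nonzero action at $x_1$ is an *objection*. Define
$$p_v(j,\xi)=\frac{1+\epsilon\xi v_j}{2m},\qquad q=\frac{1+\epsilon}2.$$

The features are the basis vectors $e_1,\dots,e_5$. At step 1 all rewards equal $1/2$. The features at $x_1$ and the step-1 transitions are as follows.

| Joint action | Feature | Next state |
|---|---|---|
| $(0,0)$ | $e_1$ | item $x$ w.p. $p_v(x)/2$; $t_3$ w.p. $1/2$ |
| $(\pm1,0)$ | $e_2$ | $t_1$ w.p. $q/2$; $t_2$ w.p. $(1-q)/2$; $t_3$ w.p. $1/2$ |
| $(0,1)$ | $e_3$ | as for $e_2$ |
| $(+1,1)$ | $e_4$ | $t_4$ w.p. $(1+s\zeta\epsilon)/2$; otherwise $t_5$ |
| $(-1,1)$ | $e_5$ | $t_4$ w.p. $(1-s\zeta\epsilon)/2$; otherwise $t_5$ |

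At an item, $(0,0)$ has feature $e_1$, $(\pm1,1)$ has feature $e_2$, and the other joint actions have feature $e_3$. At $t_k$, every joint action has feature $e_k$. At steps $h\ge2$, feature $e_k$ leads to $t_k$ and pays $(\frac12,\frac12)+\frac14\tilde r_k$, where
$$\tilde r_1=(\zeta,0),\quad\tilde r_2=(0,\zeta),\quad\tilde r_3=(0,0),\quad\tilde r_4=(\zeta+1,\zeta-1),\quad\tilde r_5=(\zeta-1,\zeta+1).$$
Rewards and transitions depend only on the step and the one-hot feature, so Definition 1 holds.

We subtract $H/2$ from all values and measure them in units of $\zeta(H-1)/8$. A single objection then pays $(q,1-q)$. A double objection $(a,1)$ pays $(2+2as\epsilon,\ 2-2as\epsilon)$.

**Step 2: Coverage.** At step 1, the behavior policy chooses $e_1$ with probability $\rho$ and each of $e_4,e_5$ with probability $\kappa$. It splits the remaining mass equally between $e_2$ and $e_3$. Later it plays $(0,1)$. At each step $h\ge2$, the features $e_1,e_2,e_3$ each have probability at least $1/16$, and $e_4,e_5$ each have probability $\kappa$. Assumption 1 follows.

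Let $\pi^*$ play $(0,0)$ at $x_1$. At item $(j,\xi)$, let it play $(0,0)$ if $\xi=v_j$ and $(+1,1)$ otherwise. A unilateral change at an item either keeps the feature or produces $e_3$, so it gains nothing. The initial value is $(q,1-q)$, so an objection gains nothing either. Choosing stage equilibria at all other step-state pairs makes $\pi^*$ Markov perfect. Unilateral deviations never produce $e_4$ or $e_5$. Hence
$$C(\pi^*)\le\rho^{-1/2}+4(H-1)\le C.$$

**Step 3: An accurate division reveals $v$.** Fix any policy in $\Pi_B$. After the history $(x_1,(0,0),x,z)$, where $x$ is an item, let $\chi_i(x,z)$ be the probability of feature $e_i$, for $i=1,2$. If the players choose $0$ there with probabilities $k_1$ and $k_2$, then $\chi_1=k_1k_2$ and $\chi_2=(1-k_1)(1-k_2)$. By Cauchy–Schwarz, $\sqrt{\chi_1}+\sqrt{\chi_2}\le1$. Squaring gives
$$2\min\{\chi_1,\chi_2\}\le1-\chi_1-\chi_2.\tag{5}$$

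Let $\bar p$ be the product of $p_v$ and the uniform law on $[B]$. The joint action $(0,0)$ at $x_1$ pays $(\mathbb E_{\bar p}\chi_1,\mathbb E_{\bar p}\chi_2)$. The gains from objecting alone are therefore
$$g_1=q-\mathbb E_{\bar p}\chi_1,\qquad g_2=1-q-\mathbb E_{\bar p}\chi_2.$$
Let $T=\{(x,z):\chi_1\ge\chi_2\}$. By (5),
$$\mathbb E_{\bar p}\chi_1\le\bar p(T)+\tfrac{g_1+g_2}2,\qquad\mathbb E_{\bar p}\chi_2\le1-\bar p(T)+\tfrac{g_1+g_2}2.$$
These two inequalities imply $|q-\bar p(T)|\le2\max\{g_1,g_2\}$.

Define
$$\widehat v_j=\frac1B\sum_{(\xi,z):\,((j,\xi),z)\in T}\xi\ \in[-1,1],\qquad L=\frac1m\sum_{j=1}^m(1-\widehat v_jv_j)\in[0,2].$$
The vector $\widehat v$ depends only on the policy. Direct calculation gives
$$q-\bar p(T)=\frac{mB-|T|}{2mB}+\frac{\epsilon L}2.$$
By (4), the first term is either zero or at least $4\epsilon$ in absolute value. The second lies in $[0,\epsilon]$. In both cases $|q-\bar p(T)|\ge\epsilon L/2$, so
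$$\max\{g_1,g_2\}\ge g_0:=\epsilon L/4.\tag{6}$$

**Step 4: An inaccurate division forces a guess of $s$.** Let $G$ be the gap in the units above, and let $\alpha_i$ be the probability that player $i$ objects. Player $i$ can replace action $0$ by an objection. This gains $g_i$ if the opponent does not object, and at least $1/2$ if the opponent does. Thus
$$G\ge(1-\alpha_i)\big[(1-\alpha_{-i})g_i+\alpha_{-i}/2\big],\qquad i=1,2.\tag{7}$$

Suppose that $G<g_0/8$, and use (6) to pick $i$ with $g_i\ge g_0$. Since $g_0\le1/16$, the bracket in (7) is at least $g_0$, so $\alpha_i>7/8$. Since $g_{-i}\ge-1$, the other player's bracket is then at least $7/16-1/8=5/16$. As $G<1/128$, this forces $\alpha_{-i}>39/40$. In particular, $\alpha_1\alpha_2\ge1/2$.

Let $\widehat s\in\{\pm1\}$ be the objection that player 1 uses more often, with ties broken as $+1$. If $\widehat s\ne s$, replacing $\widehat s$ by $s$ gains at least $4\epsilon\cdot(\alpha_1/2)\cdot\alpha_2\ge\epsilon$. This contradicts $G<g_0/8$. Every policy therefore satisfies
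$$G\ge\frac\epsilon{32}\,L\,\mathbb 1\{\widehat s\ne s\}.\tag{8}$$

**Step 5: Neither parameter can be learned.** We use a four-point form of Assouad's argument, treating the algorithm's randomness as part of the data. By (3), flipping $v_j$ changes the law of the data by a KL divergence of at most $3K\rho\epsilon^2/(2m)$. Flipping $s$ changes it by at most $6K\kappa\zeta^2\epsilon^2$. Both are at most $6/256$ by (4). By Pinsker's inequality, either flip changes the law by at most $1/8$ in total variation.

Fix $j$ and the other coordinates of $v$. The pointwise minimum of the four laws indexed by $(v_j,s)$ has mass at least $1-\frac18-\frac18-\frac14=\frac12$. For every output, the nonnegative quantity $(1-\widehat v_jv_j)\mathbb 1\{\widehat s\ne s\}$ sums to $2$ over the four choices of $(v_j,s)$. Its expectation, averaged over those choices, is therefore at least $1/4$.

Averaging over $j$ and over uniform $(v,s)$ gives $\mathbb E[L\,\mathbb 1\{\widehat s\ne s\}]\ge1/4$. The variable is at most $2$, so on some instance it is at least $1/8$ with probability at least $1/15$. On that event, (8) gives
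$$\mathrm{Gap}(\widehat\pi)\ge\frac{\zeta(H-1)}8\cdot\frac{\epsilon}{256}=2^{-15}(H-1)\eta.$$

**Step 6: The term $Hu$.** This is the usual two-point bound. Player 2 has one action. At $x_1$, player 1 has two actions with features $e_1,e_2\in\mathbb R^2$, and all rewards equal $1/2$. Two absorbing states have features $e_1,e_2$ and pay $(1,0)$ and $(0,1)$ at steps $h\ge2$. The first action is logged with probability $\rho$ and reaches the first state with probability $(1+su/32)/2$. The second action reaches it with probability $1/2$.

Both instances $s=\pm1$ lie in $\mathfrak G(0,\kappa,C)$. By (3), their laws are within $1/8$ in total variation. On one of them, the expected weight placed on the wrong action is therefore at least $7/16$. That weight is then at least $1/8$ with probability greater than $1/15$. The wrong action costs $(H-1)u/64$. ∎

## B Auxiliary Lemmas

The first two lemmas are standard. In both, $\Lambda_h$ and the ridge estimate $\widehat{\mathbb P}_h$ are built from $n$ independent trajectories.

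**Lemma 1 (Covariance).** Let $X=n\bar\Lambda_h+\lambda I$, with $\lambda$ a positive integer. With probability at least $1-2de^{-\lambda/10}$, we have $\frac12X\preceq\Lambda_h\preceq\frac32X$.

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $1/\lambda$ and their sum has mean $I$, then the sum has spectrum in $[\frac12,\frac32]$ with the stated probability. Apply this to the matrices $X^{-1/2}\phi_h^\tau(\phi_h^\tau)^\top X^{-1/2}$ together with $\lambda$ copies of $X^{-1}$. ∎

**Lemma 2 (Uniform concentration).** Let $\mathcal H$ be a fixed class of functions $\mathcal S\to[-A,A]$ with at most $e^\ell$ distinct restrictions to any $n$ states. With probability at least $1-\delta'$, for all $g\in\mathcal H$ and all $o$,
$$|(\widehat{\mathbb P}_h-\mathbb P_h)g(o)|\le A\Big(\sqrt{\lambda d}+\sqrt{32\big(2d+\ell+\log(1/\delta')\big)}\Big)\|\phi(o)\|_{\Lambda_h^{-1}}.$$

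*Proof.* The ridge bias contributes the first term. It remains to bound
$$Z=\sup_{g}\Big\|\sum_\tau\phi_h^\tau\big(g(x_{h+1}^\tau)-\mathbb P_hg(o_h^\tau)\big)\Big\|_{\Lambda_h^{-1}}.$$
Condition on all $o_h^\tau$, so that the next states are independent. Take a $\frac12$-net of the unit sphere of size at most $5^d$. For $\omega$ in the net, let $c_\tau(\omega)=\omega^\top\Lambda_h^{-1/2}\phi_h^\tau$, so that $\sum_\tau c_\tau(\omega)^2\le1$. Passing to the net costs a factor of two, and so does symmetrization with random signs $\varepsilon_\tau$. For $t>0$,
$$\mathbb Ee^{tZ}\le\mathbb E\exp\Big(4t\sup_{\omega,g}\sum_\tau\varepsilon_\tau c_\tau(\omega)g(x_{h+1}^\tau)\Big)\le5^de^\ell e^{8t^2A^2}.$$
Hence $\Pr(Z\ge z)\le5^de^\ell e^{-z^2/(32A^2)}$. ∎

The next lemma shows that the small class $\mathcal F(M)$ nearly matches the mean of every selection.

**Lemma 3 (Rounding a selection).** Let $p$ be a distribution on $\mathcal S$, and let $y(x)\in M(x)$ for all $x$. Some $f\in\mathcal F(M)$ satisfies $\mathbb E_p\bar f\le\mathbb E_py+10\gamma\mathbf 1$.

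*Proof.* For $k=1,\dots,N-1$, mark the first state at which the distribution function of $p$ reaches $k/N$. Make each marked state its own interval, and reproduce $y$ there with a constant rule. The other states form at most $N$ *light* intervals, each of mass at most $1/N$.

Fix a light interval $I$ and a probability vector $\nu\in\mathbb R^4$. Some greedy rule $e$ uses a vector $\nu'$ with $\|\nu-\nu'\|_1\le1/(NB)$. Then $\langle\nu,e(x)-y(x)\rangle\le2Y/(NB)=2\gamma$ for all $x$. By the minimax theorem, some distribution $\alpha_I$ over greedy rules satisfies
$$\sum_e\alpha_I(e)\sum_{x\in I}p(x)e(x)\le\sum_{x\in I}p(x)y(x)+2\gamma\,p(I)\mathbf 1.$$

Suppose there are $k$ light intervals. Consider all families $(\alpha_I)$ for which the sum of the left-hand sides over $I$ is unchanged. They form a polytope defined by nonnegativity and $k+4$ equations. Move to a vertex, which has at most $k+4$ nonzero entries.

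Represent each $\alpha_I$ as a partition of $[0,1]$ into segments, one for each rule in its support. There are at most four interior cut points in total. Round each down to a multiple of $1/B$. The result is a map $f\in\mathcal F(M)$. The rounding changes the rule with probability at most $4/(NB)$, so it changes each coordinate of the mean by at most $8\gamma$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

**Step 1: The good event.** By Lemma 1, with probability at least $1-\delta/2$, for all $h$,
$$\|\phi\|_{\Lambda_h^{-1}}\le\sqrt3\,\psi_h,\qquad\psi_h\le\sqrt{6/K}\,\|\phi\|_{\bar\Lambda_h^{-1}}.\tag{9}$$

Condition on $\mathcal D'$ and fix $N$. Then $R_{h+1}$ lies in a fixed class of size at most $|\mathcal N|^2$, and $M^w_{h+1}$ lies in a fixed class of size at most $|\mathcal N|^6$. For a given menu, the restriction of $\bar f$ to $n$ states is determined by $O(N)$ cut points and rules. Each of these has at most $\mathrm{poly}(H,K)$ choices. The coordinates of all possible $\bar f$ thus form a class with range $[-Y,Y]$ and $\ell=O((d+N)\iota)$.

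Apply Lemma 2 separately to the reference and the advantage, with a union bound over $h$ and $N$. The rewards add only a ridge bias of $2\sqrt{\lambda d}\,\|\phi\|_{\Lambda_h^{-1}}$. For large $c_0$, with probability at least $1-\delta$, both (9) and the following hold for all $h$, $N$, $w$ and $f\in\mathcal F(M_{h+1}^w)$:
$$|(\widehat{\mathcal T}_h-\mathcal T_h)R_{h+1}|\le(\beta_0-1)\psi_h\mathbf 1,\qquad|(\widehat{\mathcal T}_h-\mathcal T_h)(R_{h+1}+\bar f)|\le(\beta-1)\psi_h\mathbf 1.\tag{10}$$
We work on this event.

**Step 2: Promises are kept.** By (10), for $i=1,2$,
$$(\mathcal T_hR_{h+1})_i\le\phi^\top w^0_{h,i}+\beta_0\psi_h\le(\mathcal T_hR_{h+1})_i+2\beta_0\psi_h.\tag{11}$$
True values are at most $H$. Backward induction with the left inequality therefore shows that $R_{h,i}$ bounds the best-response value of player $i$ against $\pi^0$. Every policy also satisfies $H_h-V_i\le V_{-i}+\zeta H$. Hence the profile of $\pi^0$ is at most $R_h$.

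Now take any admissible sequence. We claim that the policy holding promise $y\in M_h^{w_h}(x)$ has profile at most $R_h(x)+y$. We have just shown this for $y=0$. For $y\ne0$, inequalities (2) and (10) give
$$\mathcal T_h(R_{h+1}+\bar f_{h,o})(o)\le Q_h^{w_h}(o).$$
By backward induction and (1), the profile is at most $\Psi_\sigma(Q_h^{w_h}(x,\cdot))\le R_h(x)+y$. Consequently, $\mathrm{Gap}(\widehat\pi)$ is at most the minimum found in line 2 of Algorithm 1.

**Step 3: The reference is close to $\pi^*$.** Let $C(\pi^*)\le C$, and let $V_{h,i}^*$ and $J_h^*$ be the values and profile of $\pi^*$. Define
$$U_{h,i}(x)=\max_{\pi_i}\mathbb E_{\pi_i,\pi_{-i}^*}\Big[\sum_{h'\ge h}\psi_{h'}(o_{h'})\ \Big|\ x_h=x\Big].$$
By (9), $U_{1,i}(x_1)\le\sqrt6\,u$. Put $W_{h,i}=3\beta U_{h,i}$ and $W_h=W_{h,1}+W_{h,2}$.

Use $\pi^*_{-i}$ in the minimum that defines $R_{h,i}$, and apply the right inequality of (11). Induction gives, for $i=1,2$,
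$$R_{h,i}\le V^*_{h,i}+2\beta_0U_{h,i}\le J^*_{h,i}+W_{h,i}.\tag{12}$$
Since $V^*_{h,1}+V^*_{h,2}\le H_h+\zeta H$, it follows that
$$R_{h,i+2}\le J^*_{h,i+2}+2\zeta H+W_h.\tag{13}$$

For a lower bound, let player $i$ use $\pi_i^*$ against $\pi^0_{-i}$. The opponent then earns at most $V_{h,-i}^*$, so Step 2 gives $R_{h,i}\ge H_h-\zeta H-V_{h,-i}^*$. This implies, in all four coordinates,
$$R_h\ge J_h^*-2\zeta H\,\mathbf 1.\tag{14}$$

**Step 4: A good admissible sequence exists.** Assume $NB\ge22H$, so that $11\gamma H\le Y/2$. Let $E_h=(W_{h,1},W_{h,2},2W_h,2W_h)$. The Bellman equations for $U_{h,i}$ give
$$\Psi_{\pi_h^*(x)}\big(3\beta\psi_h\mathbf 1+\mathbb P_hE_{h+1}\big)\le E_h(x).\tag{15}$$
The first two coordinates hold with equality. The last two follow from $\mathbb E_{\pi_h^*(x)}[3\beta\psi_h+\mathbb P_hW_{h+1,i}]\le W_{h,i}(x)$.

By backward induction, we construct $w_h$ satisfying (2) and selections $y_h(x)\in M_h^{w_h}(x)$ such that
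$$R_h+y_h\le J_h^*+E_h+11\gamma H_h\mathbf 1.\tag{16}$$
At step $H+1$, all terms are zero.

Given $y_{h+1}$, each coordinate of $\mathcal T_h(R_{h+1}+y_{h+1})$ is linear in $\phi$, with coefficient norm at most $16H\sqrt d$. Round these coefficients to obtain $w_h\in\mathcal N^4$. For each $o$, apply Lemma 3 with $p=\mathbb P_h(\cdot\mid o)$ to obtain $f_{h,o}$. By (10), it satisfies (2).

The definition of $Q_h^{w_h}$ and the induction hypothesis give
$$Q_h^{w_h}\le\mathcal T_hJ_{h+1}^*+\mathbb P_hE_{h+1}+\big(3\beta\psi_h+(11H_h-1)\gamma\big)\mathbf 1.$$
Since $\pi^*$ is Markov perfect, $\Psi_{\pi_h^*(x)}(\mathcal T_hJ^*_{h+1})=J_h^*(x)$. Together with (15), this yields $\Psi_{\pi^*_h(x)}(Q_h^{w_h}(x,\cdot))\le R_h(x)+\tilde y$, where
$$\tilde y=J_h^*(x)+E_h(x)-R_h(x)+(11H_h-1)\gamma\mathbf 1.$$
There are two cases.

- If $W_h(x)\ge2\zeta H$, take $y_h(x)=0$. Then (12) and (13) give (16).
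- If $W_h(x)<2\zeta H$, then (12)–(14) place every coordinate of $\tilde y$ between $-2\zeta H$ and $6\zeta H+Y/2=Y$. Round $\tilde y$ up to a point $y_h(x)\in\mathcal Y$. This point lies in the menu (1) and satisfies (16).

**Step 5: Choice of $N$.** Since $\mathrm{gap}(J_1^*(x_1))=0$, Steps 2 and 4 show that every $N\le22HK$ with $NB\ge22H$ satisfies
$$\mathrm{Gap}(\widehat\pi)\le3W_1(x_1)+22\gamma H=\tilde O\Big(\sqrt dHu+\zeta H\sqrt N\,u+\frac{\zeta H^2}{NB}\Big).\tag{17}$$
Let $\vartheta=(Hu^2/B)^{1/3}$. The theorem claims the bound $\tilde O(\sqrt dHu+\zeta H\vartheta)$.

Suppose first that $\vartheta\le1$, and take $N=\lceil22H/(B\vartheta)\rceil$. Then $NB\ge22H$, $H/(NB)\le\vartheta$ and $\sqrt N\,u\le u+\sqrt{22}\,\vartheta$, so (17) gives the claim. It remains to check that $N\le22HK$. The vector $\sum_x\mu_h(x)$ has unit $\bar\Lambda_h$-norm and inner product one with every feature. Thus $\|\phi\|_{\bar\Lambda_h^{-1}}\ge1$ and $u\ge K^{-1/2}$, which gives $B\vartheta\ge1/K$ as required.

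If $\vartheta>1$, use the promise $y=0$. By (12),
$$\mathrm{gap}(R_1(x_1))=R_{1,1}(x_1)+R_{1,2}(x_1)+\zeta H-H\le2\zeta H+10\beta_0u,$$
which again gives the claim. ∎

### C.2 Proof of Proposition 1

The claim is trivial if $K<H$. Otherwise, split the data into $H$ folds of $n=\lfloor K/H\rfloor$ trajectories. Starting from $\widehat V_{H+1,i}=0$, regress $r_{h,i}+\widehat V_{h+1,i}$ on fold $h$, and clip the result to $[0,H_h]$ to obtain $\widehat Q_{h,i}$. At each state, play a Nash equilibrium of $(\widehat Q_{h,1},\widehat Q_{h,2})$ chosen by a fixed rule, and let $\widehat V_{h,i}$ be its payoffs.

The function $\widehat V_{h+1,i}$ is independent of fold $h$. Lemmas 1 and 2, with $\ell=0$, therefore give, with probability at least $1-\delta$ and for all $h$ and $i$,
$$\|\widehat Q_{h,i}-r_{h,i}-\mathbb P_h\widehat V_{h+1,i}\|_\infty\le\varepsilon_0=\tilde O\big(H\sqrt{d/(n\kappa)}\big).$$
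By backward induction, both the value and the best-response value of player $i$ from step $h$ are within $H_h\varepsilon_0$ of $\widehat V_{h,i}$. The gap is thus at most $2H\varepsilon_0=\tilde O(\sqrt{dH^5/(K\kappa)})$. ∎
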